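# Distributed Multi-Task Learning with Graph Regularization in Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many collaborators a machine needs in graph-based multi-task learning. Suppose the standard bound for graph regularization promises a $g$-fold saving in samples over local learning. We show that on every weighted graph the same saving is obtained, up to an absolute constant, by splitting the machines into groups of at most $\lceil g\rceil$ that never communicate with each other. The groups are drawn before any data is seen. Their size is optimal up to a constant on every graph, and no such result holds for general quadratic models of task relatedness.

## 1 Introduction

We consider $m$ machines, each of which holds $n$ samples from its own distribution and wants a predictor for its own task. A weighted graph indicates which tasks should have similar predictors. Regularizing with the Laplacian of this graph (Evgeniou et al., 2005) lets the machines profit from each other's data. For convex Lipschitz losses, Wang et al. (2018), following Maurer (2006), showed that it reduces the number of samples per machine from $n_L$, as needed for local learning, to $n_C=n_L/g$. The *gain* $g\in[1,m]$ is determined by the spectrum of the graph and the strength of the similarity assumption.

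The regularized problem couples all machines in a connected graph, so a predictor may depend on the data of a million machines when the gain is only a hundred. Machines that depend on each other must all be available, must agree to share information, and are exposed to each other's failures. It is therefore natural to ask whether a gain of $g$ can always be obtained from about $g$ collaborators.

Restricting the graph to small sets of machines does not work. In a star, for example, a set of leaves contains no edges at all. The graph also constrains only the *total* weighted disagreement between predictors, and we do not know on which edges that disagreement lies.

In this paper we show that the answer is nevertheless yes. For every graph and every $k$, there is a random partition into groups of at most $k$ machines, with a quadratic regularizer for each group, whose excess error is of order

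$$LB\sqrt{\frac{1/g+1/k}{n}} .$$

Here $L$ is the Lipschitz constant of the loss and $B$ bounds the norms of the competing predictors. There are no logarithmic factors, and the term $1/k$ is necessary on every graph. With $k=\lceil g\rceil$, an entire group holds $\mathcal O(n_L)$ samples, which is what a single machine would need to learn alone.

Earlier work on communication in this setting mostly concerns optimizing the coupled objective. Wang et al. (2018) gave accelerated batch and stochastic methods. Hanzely et al. (2020) and Sadiev et al. (2022) proved lower bounds for such objectives and gave matching algorithms. Clustered multi-task learning (Jacob et al., 2008; Lyu et al., 2022) assumes that the tasks form clusters, which we do not. Achddou et al. (2024) study online learning with overlapping graph neighborhoods, with regret depending on the task variance in each neighborhood.

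Closest to our question is the work of Even et al. (2022). Given bounds on the discrepancy between every pair of tasks, they show that the speedup available to a machine is the number of tasks that are $\varepsilon$-close to its own. In our setting the distributions are arbitrary, and no two tasks need be $\varepsilon$-close. We are not aware of an earlier bound, for general graphs, on the group size needed to retain the guarantee of graph regularization.

Our analysis uses several known tools. These are stability (Bousquet and Elisseeff, 2002) in the form used by Wang et al. (2018), the variational form of the nuclear norm (Argyriou et al., 2008), and online gradient ascent (Zinkevich, 2003). The new ingredient is a partition theorem for the nuclear norm, Theorem 2. Its proof draws on padded partitions (Bartal, 1996; Gupta et al., 2003), scales indexed by the cardinality of balls (Krauthgamer et al., 2005), and Whitney-type covers as used in Lipschitz extension (Lee and Naor, 2005).

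**Notations** We write $V=\{1,\dots,m\}$. For $\mathbf W=[\mathbf w_1,\dots,\mathbf w_m]$ and $G\subseteq V$, the matrix $\mathbf W_G$ consists of the columns indexed by $G$. The nuclear norm is $\|\mathbf W\|_*=\operatorname{tr}(\mathbf W^\top\mathbf W)^{1/2}$, and $\|\mathbf W\|_{\mathbf Q}^2=\operatorname{tr}(\mathbf W\mathbf Q\mathbf W^\top)$. Both $a\lesssim b$ and $a=\mathcal O(b)$ mean $a\le Cb$ for an absolute constant $C$. Our constants are large, and we have not tried to make them practical.

## 2 Multi-task learning with quadratic regularizers

Machine $i$ draws $n$ independent samples from $\mathcal D_i$, independently of the other machines. The loss $\ell(\mathbf w,\mathbf z)$ is convex and $L$-Lipschitz in $\mathbf w\in\mathbb R^d$. Let $F_i$ and $\widehat F_i$ be the population and empirical losses of machine $i$, and let $F(\mathbf W)=\frac1m\sum_iF_i(\mathbf w_i)$.

The graph has symmetric weights $a_{ij}\ge0$ and Laplacian $\mathbf L$. For $B,S>0$, we compete with a minimizer $\mathbf W^*$ of $F$ over

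$$\Omega=\Big\{\mathbf W:\ \|\mathbf w_i\|\le B\ \ \forall i,\quad \operatorname{tr}(\mathbf W\mathbf L\mathbf W^\top)=\sum_{i\ne j}\frac{a_{ij}}2\|\mathbf w_i-\mathbf w_j\|^2\le S^2\Big\}.$$

**The gain** Define

$$\mathbf M=\mathbf I+\frac{mB^2}{S^2}\mathbf L,\qquad g=\frac m{\operatorname{tr}\mathbf M^{-1}} .$$

In the notation of Wang et al. (2018), $1/g=1/m+\rho(B,S)$. Their Corollary 2 states that graph-regularized empirical risk minimization (ERM) has expected excess error at most $4LB/\sqrt{gn}$. For excess error of order $\varepsilon$, the local and centralized sample sizes are thus $n_L=L^2B^2/\varepsilon^2$ and $n_C=n_L/g$.

**Gram matrices** As $d$ varies, the matrices $\mathbf W^\top\mathbf W$ with $\mathbf W\in\Omega$ form the compact convex set

$$\mathcal K=\{\mathbf K\succeq0:\ \mathbf K_{ii}\le B^2\ \ \forall i,\ \ \langle\mathbf L,\mathbf K\rangle\le S^2\}.$$

Let $\nu=\max_{\mathbf K\in\mathcal K}\operatorname{tr}\mathbf K^{1/2}$, the largest nuclear norm of a member of $\Omega$ in any dimension. By Cauchy–Schwarz, $\|\mathbf W\|_*\le\|\mathbf W\|_{\mathbf M}\sqrt{\operatorname{tr}\mathbf M^{-1}}$. Since $\|\mathbf W\|^2_{\mathbf M}\le2mB^2$ on $\Omega$, we get

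$$\nu\le mB\sqrt{2/g}.\tag{1}$$

**Regularized ERM** For a positive definite $m\times m$ matrix $\mathbf Q$, let

$$\widehat{\mathbf W}=\arg\min_{\mathbf W}\ \sum_{i=1}^m\widehat F_i(\mathbf w_i)+\frac L{\sqrt n}\|\mathbf W\|^2_{\mathbf Q}.\tag{2}$$

The stability argument of Wang et al. (2018) applies to any such $\mathbf Q$ (Appendix A).

**Lemma 1.** *The solution of (2) satisfies* $\ \mathbb E\big[F(\widehat{\mathbf W})-F(\mathbf W^*)\big]\le\frac L{m\sqrt n}\big(\|\mathbf W^*\|^2_{\mathbf Q}+\operatorname{tr}\mathbf Q^{-1}\big)$.

A suitable multiple of $\mathbf M$ recovers the centralized rate. If $\mathbf Q$ is block diagonal, then (2) separates into independent problems, one for each block. We therefore look for a matrix with small blocks that keeps both terms in Lemma 1 small.

## 3 Distributed learning in small groups

We would like the groups to be small and also close together in the graph. A *$k$-partition* is a partition of $V$ into groups of at most $k$ machines, in which any two members of a group are joined by a path of $\mathcal O\big(B\sqrt{\operatorname{tr}\mathbf L}\,\log(2k)/S\big)$ edges. The path may leave the group.

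### 3.1 Partitioning for known predictors

Suppose first that we knew $\mathbf W^*=\mathbf W$. For a given group $G$, the infimum of $\|\mathbf W_G\|^2_{\mathbf Q}+\operatorname{tr}\mathbf Q^{-1}$ over $\mathbf Q$ is $2\|\mathbf W_G\|_*$. The cost of a partition is therefore the sum of the nuclear norms of its blocks.

**Theorem 2.** *For every weighted graph, every integer $k\ge1$, and every $\mathbf W\in\Omega$ of any dimension, one can draw in expected polynomial time a $k$-partition $\mathcal P$ with*

$$\mathbb E\sum_{G\in\mathcal P}\|\mathbf W_G\|_*\lesssim\nu+\frac{mB}{\sqrt k}.$$

The proof, in Appendix B, relies on a property specific to graphs: a nonlinear contraction applied to all the predictors cannot increase their disagreement. We cut the graph into small pieces at scales where balls grow slowly. Each piece has a linear map certifying its nuclear norm. We glue these maps into one Lipschitz map, which after rescaling gives a member of $\Omega$, so the total cost of the pieces is $\mathcal O(\nu)$. At larger scales balls grow quickly, and the pieces can be merged at a geometrically summable cost.

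### 3.2 Partitioning for unknown predictors

The bound in Lemma 1 is affine in the Gram matrix of $\mathbf W^*$. We can thus remove the need to know $\mathbf W^*$ by playing against an adversary who runs gradient ascent over $\mathcal K$.

---

**Algorithm 1** Choosing the groups and their regularizers.

**Input:** The graph, $B$, $S$ and $k$.

Set $T=mk^2$, $\alpha=B^3k^{-3/2}$ and $\mathbf K^1=\mathbf 0$.

**for** $t=1,\dots,T$ **do**

1. Draw $\mathcal P^t$ from Theorem 2 with $\mathbf W=(\mathbf K^t)^{1/2}$.
2. Let $\mathbf Q^t$ be block diagonal, with blocks $\big(\mathbf K^t_{GG}+\frac{B^2}k\mathbf I\big)^{-1/2}$ for $G\in\mathcal P^t$.
3. Let $\mathbf K^{t+1}$ be the Frobenius projection of $\mathbf K^t+\alpha\mathbf Q^t$ onto $\mathcal K$.

**Output:** $(\mathcal P,\mathbf Q)=(\mathcal P^t,\mathbf Q^t)$ for a uniformly random $t$.

---

The algorithm is run once, offline, and each projection is a semidefinite program. It uses neither the data nor the values of $n$, $d$ and $L$.

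**Theorem 3.** *Let $(\mathcal P,\mathbf Q)$ be the output of Algorithm 1, and let each group solve its own block of (2). Then for any fixed $\mathcal D_1,\dots,\mathcal D_m$, in expectation over the groups and the samples,*

$$\mathbb E\big[F(\widehat{\mathbf W})-F(\mathbf W^*)\big]\lesssim\frac L{\sqrt n}\Big(\frac\nu m+\frac B{\sqrt k}\Big)\lesssim LB\sqrt{\frac{1/g+1/k}n}.$$

**Sample complexity** With $k=\lceil g\rceil$, the number of samples per machine is $\mathcal O(n_C)$, as in the centralized approach. Each predictor is then a function of only $\mathcal O(gn_C)=\mathcal O(n_L)$ samples, however large the network is.

### 3.3 Solving the group problems

A group can collect its samples on one machine. Alternatively, it can leave the data in place and use the accelerated proximal method of Wang et al. (2018, Section 3.2). In each round the members exchange iterates, form a linear combination of them, and take a prox step on their local losses. The regularizers of Algorithm 1 have condition number at most $2k$, which gives the following bound without any smoothness assumption.

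**Corollary 4.** *The guarantee of Theorem 3 is attained after $\mathcal O\big(\sqrt k\log(2nk)\big)$ rounds. In each round, every machine sends one vector in $\mathbb R^d$ to the other members of its group and computes one local prox step.*

Table 1: Methods attaining excess error $\mathcal O(\varepsilon)$. Here $\kappa=\lambda_{\max}(\mathbf M)$, $E$ is the edge set, and $\beta$ is the smoothness of the loss, which only the second row requires. The last two columns omit logarithmic factors.

| Algorithms | Samples per machine | Machines coupled | Rounds | Vectors per machine |
|---|---|---|---|---|
| local | $n_L$ | $1$ | $0$ | $0$ |
| Wang et al. (2018), all-to-all messages | $n_C$ | $m$ | $\sqrt{\beta B^2/\varepsilon}$ | $m\sqrt{\beta B^2/\varepsilon}$ |
| Wang et al. (2018), messages along edges | $n_C$ | $m$ | $\sqrt\kappa$ | $\frac{\lvert E\rvert}m\sqrt\kappa$ |
| Corollary 4, messages within groups | $n_C$ | $\lceil g\rceil$ | $\sqrt g$ | $g^{3/2}$ |

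**Comparison of the approaches** The communication costs in the last row of Table 1 depend on the graph only through the gain, and $g\le\kappa$ always holds. The rows use different communication patterns, however. Members of a group need not be neighbors, so relaying their messages along edges takes additional rounds.

## 4 Connection to consensus learning

The rate in Theorem 3 is that of learning one common task from the data of $\min\{g,k\}$ machines. The common-task case also shows that our groups cannot be made smaller. Call a learner *$k$-limited* if each predictor is computed after reading the samples of at most $k$ machines. These machines may be chosen randomly or adaptively, and the choices for different predictors may overlap.

**Proposition 5.** *For every graph and all $B,S,L,n,k$, there is a convex $L$-Lipschitz loss for which every $k$-limited learner has worst-case expected excess error at least $LB/(16\sqrt{kn})$.*

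Together with Theorem 3, this shows that on every weighted graph, $\Theta(n_L/n_C)$ collaborators are necessary and sufficient to attain the bound $\mathcal O(LB/\sqrt{gn})$.

**Beyond graphs** The centralized bound holds with any positive semidefinite matrix in place of $\mathbf L$, and depends only on its spectrum. One might therefore expect a spectral proof of Theorem 3. In fact the theorem fails in that generality.

**Proposition 6.** *Fix $k,B,S,L,n$. For all $m>k$ there is a positive semidefinite matrix which, used in place of $\mathbf L$, gives $g\gtrsim m/(k2^k\log m)$, while for some convex $L$-Lipschitz loss every $k$-limited learner has worst-case expected excess error at least $LB/(32\sqrt n)$.*

For general quadratic relatedness, then, the centralized gain can be arbitrarily large while groups of size $k$ gain only a constant.

## A Proof of Lemma 1

*Proof.* Replace one sample of machine $i$ by an independent copy. Let $\boldsymbol\Delta$ be the resulting change in $\widehat{\mathbf W}$, and let $\boldsymbol\Delta_i$ be its $i$-th column. Adding the strong convexity inequalities at the two minimizers gives

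$$\frac{2L}{\sqrt n}\|\boldsymbol\Delta\|_{\mathbf Q}^2\le\frac{2L}n\|\boldsymbol\Delta_i\|.$$

By Cauchy–Schwarz, $\|\boldsymbol\Delta_i\|^2\le(\mathbf Q^{-1})_{ii}\|\boldsymbol\Delta\|^2_{\mathbf Q}$, so $\|\boldsymbol\Delta_i\|\le(\mathbf Q^{-1})_{ii}/\sqrt n$. Exchanging the sample with its copy then shows

$$\mathbb E\big[F_i(\widehat{\mathbf w}_i)-\widehat F_i(\widehat{\mathbf w}_i)\big]\le L(\mathbf Q^{-1})_{ii}/\sqrt n .$$

Sum over $i$, and use $\sum_i\widehat F_i(\widehat{\mathbf w}_i)\le\sum_i\widehat F_i(\mathbf w^*_i)+\frac L{\sqrt n}\|\mathbf W^*\|^2_{\mathbf Q}$. □

## B Proof of Theorem 2

Fix $\mathbf W\in\Omega$ and the absolute constants

$$q=1000^6,\qquad\gamma=\frac1{200q},\qquad\theta=\frac\gamma{100}.$$

The partition into singletons costs at most $mB$. This suffices if $k<2q$, and also if the graph has no edges, since then $\nu=mB$. Otherwise, let $J\ge1$ be the largest integer with $2q^J\le k$.

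Give each edge $ij$ the length $\|\mathbf w_i-\mathbf w_j\|+\zeta$, where $\zeta=S/\sqrt{\operatorname{tr}\mathbf L}$. Let $D$ be the shortest-path distance, which is infinite between components, and let $N(v,r)=\{i:D(v,i)\le r\}$. Then

$$\|\mathbf w_i-\mathbf w_j\|\le D(i,j),\qquad\sum_{i\ne j:\,a_{ij}>0}\frac{a_{ij}}2D(i,j)^2\le2S^2+\zeta^2\operatorname{tr}\mathbf L=3S^2.\tag{3}$$

All Lipschitz constants in this appendix refer to $D$.

### B.1 Quantities bounded by $\nu$

**Lemma 7.**

*(a) If $\mathbf f:V\to\mathbb R^m$ is $A$-Lipschitz and $\|\mathbf f(v)\|\le AB$ for all $v$, then $\sum_if_i(i)\le2A\nu$.*

*(b) If $t:V\to(0,B]$ is 1-Lipschitz, then $\sum_it(i)\,|N(i,t(i))|^{-1/2}\lesssim\nu$.*

*(c) If the balls $N(x,2t_x)$, $x\in X$, are disjoint and $0<t_x\le B$, then $\sum_{x\in X}t_x|N(x,t_x)|^{1/2}\lesssim\nu$.*

*Proof.* (a) By (3), the square matrix with columns $\mathbf f(v)/(2A)$ belongs to $\Omega$. Its trace is at most its nuclear norm.

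For the other two parts, suppose that $c_i\ge0$ and $\tau_i\in[0,B]$ satisfy

$$\sum_{i\in I_v}c_i^2\le1\quad\text{for all }v,\qquad\text{where }I_v=\{i:D(i,v)<\tau_i\}.$$

The map $f_i(v)=c_i(\tau_i-D(i,v))_+$ has norm at most $B$. It is $\sqrt2$-Lipschitz, because $\mathbf f(v)$ and $\mathbf f(v')$ differ only on $I_v\cup I_{v'}$. Hence $\sum_ic_i\tau_i\lesssim\nu$ by (a).

(b) Take $\tau_i=t(i)/4$ and $c_i=|N(i,t(i))|^{-1/2}$. For $i,i'\in I_v$ we have $\frac34t(i')\le t(v)\le\frac54t(i)$, and so $D(i,i')<t(i)$. Thus $I_v\subseteq N(i,t(i))$, and $c_i^2\le1/|I_v|$ for all $i\in I_v$.

(c) For $i\in N(x,t_x)$ take $\tau_i=t_x$ and $c_i=|N(x,t_x)|^{-1/2}$. Set both to zero elsewhere. By disjointness, each $I_v$ is contained in a single ball $N(x,t_x)$. □

### B.2 Local scales

For $0\le j\le J$ define

$$r_j(v)=\min\big\{B,\ \inf\{r\ge0:|N(v,r)|\ge q^j\}\big\}.$$

These functions are 1-Lipschitz and nondecreasing in $j$, with $r_0=0<r_1$. Moreover,

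$$|N(v,r)|<q^j\ \text{ if }r<r_j(v),\qquad|N(v,r_j(v))|\ge q^j\ \text{ if }r_j(v)<B.\tag{4}$$

Let

$$s(v)=\frac1{900}\max_{0\le j<J}\big(r_{j+1}(v)-100\,r_j(v)\big),\qquad\sigma_j(v)=\max\{r_j(v),s(v)\},$$

and let $j^*(v)$ attain the maximum defining $s(v)$. The function $s$ is $\frac18$-Lipschitz, and $0<s(v)\le r_{j^*(v)+1}(v)/900$. Each $\sigma_j$ is 1-Lipschitz and at most $B$. Since $r_{j+1}\le100r_j+900s$,

$$\sigma_j\le\sigma_{j+1}\le1000\,\sigma_j.\tag{5}$$

Let $j_0(v)$ be the largest $j$ with $r_j(v)\le\theta s(v)$, so that $j_0(v)\le j^*(v)<J$. We will charge costs to machines at the price

$$p(v)=s(v)\,q^{-j_0(v)/2}.$$

By (4), $|N(v,\theta s(v))|<q^{j_0(v)+1}$. Lemma 7(b) with $t=\theta s$ therefore gives

$$\sum_vp(v)\lesssim\nu.\tag{6}$$

By (5), for every $j\ge j_0(v)$,

$$\sigma_j(v)\le1000^{\,j-j_0(v)}s(v),\qquad\sigma_j(v)\,q^{-j/2}\le2^{-(j-j_0(v))}p(v).\tag{7}$$

### B.3 Cutting into pieces

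Given a partition of $V$ into pieces, define the *depth* of a machine $v$ in its piece $P$ by $\delta(v)=\min\{B,D(v,V\setminus P)\}>0$. If $v$ and $v'$ lie in different pieces, both depths are at most $D(v,v')$. It follows that $\delta$ is 1-Lipschitz on all of $V$.

**Lemma 8.** *There is a random partition of $V$ into pieces, together with a random set of* good *machines, with the following properties. Each piece $P$ has a center $x$, a level $j<J$ and a radius $R_P\le B/10$.*

*(a) $P\subseteq N(x,2R_P)$, $|P|<q^J$ and $\sigma_j(x)\le R_P$. Every $i\in P$ satisfies $j\ge j^*(i)$ and $R_P\le r_{j+1}(i)$.*

*(b) Every machine is good with probability at least $1/2$.*

*(c) Every good $i\in P$ satisfies $R_P^2\lesssim p(i)\,\delta(i)\,|N(i,\delta(i)/100)|^{1/2}$.*

*Proof.* For each $j<J$, scan the machines $v$ with $r_{j+1}(v)>100r_j(v)$. Make $v$ a center of level $j$, with radius $R_v=r_{j+1}(v)/10$, unless it is within distance $R_x$ of an earlier center $x$ of that level. A machine selected at several levels counts as several centers.

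For a center $x$ and a later center $x'$ of the same level, $R_x<D(x,x')$ and $R_{x'}<1.1D(x,x')$. Also $r_j(x)<R_x/10$ for every center of level $j$. So the balls $N(x,r_j(x))$ around these centers are disjoint, and by (4) each has at least $q^j$ members.

Say that a center $x$ of level $j$ is *near* $v$ if $D(x,v)\le3R_x$. In that case

$$7R_x\le r_{j+1}(v)\le13R_x,\qquad r_j(v)\le3.1R_x<r_{j+1}(v)/2,\tag{8}$$

and $N(x,r_j(x))\subseteq N(v,r_{j+1}(v)/2)$. By (4), fewer than $q$ centers of each level are near $v$.

Draw independent $\xi_x$, uniform on $[R_x,2R_x]$. Order the centers by decreasing level, and assign each machine to the first ball $N(x,\xi_x)$ that contains it. The nonempty sets so obtained are the pieces, with $R_P=R_x$.

(a) Every $i$ is within $R_x$ of a center $x$ of level $j^*(i)$, so it is assigned at some level $j\ge j^*(i)$. The size bound follows from $2R_x<r_{j+1}(x)$ and (4), and the bound on $R_P$ follows from (8). For any $i\in P$,

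$$s(x)\le s(i)+R_x/4\le13R_x/900+R_x/4.$$

Together with $r_j(x)<R_x/10$, this gives $\sigma_j(x)\le R_P$.

(b) For $j\ge j^*(v)$, put $\eta_j(v)=\gamma\sqrt{s(v)\,r_{j+1}(v)}\le\gamma\, r_{j+1}(v)$. Call $v$ good if

$$|D(x,v)-\xi_x|>\eta_j(v)\quad\text{for every center }x\text{ of every level }j\ge j^*(v).$$

A center that is not near $v$ always satisfies this condition, since then $D(x,v)-\xi_x\ge D(x,v)/3>r_{j+1}(v)/13$. A near center violates it with probability at most

$$2\eta_j(v)/R_x\le26\gamma\sqrt{s(v)/r_{j+1}(v)}.$$

By (8), $r_{j+1}(v)$ at least doubles from one level having a near center to the next such level. So $v$ fails to be good with probability at most $26\gamma q\sum_{t\ge0}2^{-t/2}<1/2$.

(c) Let $i$ be good and lie in a piece of level $j$. The ball $N(i,\eta_j(i))$ is contained in the ball to which $i$ was assigned. It is disjoint from all earlier balls, because $\eta_j(i)$ is nondecreasing in $j$. Writing $s=s(i)$, $j_0=j_0(i)$ and $\lambda=r_{j+1}(i)/s\ge1$, we obtain $\delta(i)\ge\gamma s\sqrt\lambda$.

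Put $r=\theta s\sqrt\lambda\le\delta(i)/100$, and let $l$ be the largest index with $r_l(i)\le r$. Since $\theta s\le r<r_{j+1}(i)$, we have $j_0\le l<J$. By (7), $r<r_{l+1}(i)\le1000^{\,l+1-j_0}s$. Hence

$$|N(i,r)|\ge q^l\ge q^{j_0}\Big(\frac r{1000s}\Big)^6\gtrsim q^{j_0}\lambda^3 .$$

The right-hand side in (c) is therefore $\gtrsim s^2\lambda^2=r_{j+1}(i)^2\ge R_P^2$. □

In the next two subsections we fix an arbitrary outcome of Lemma 8, and write $P^\circ$ for the set of good machines in $P$.

### B.4 The cost within pieces

**Lemma 9.** *Suppose each piece $P$ is given an anchor $o(P)\in V$ that is within distance $22R_P$ of all its members. Then*

$$\sum_P\big\|[\mathbf w_i-\mathbf w_{o(P)}]_{i\in P^\circ}\big\|_*\lesssim\nu.$$

*Proof.* **A net adapted to the depth.** Let $\mu(v)=|N(v,\delta(v)/20)|$. Scan the machines in order of decreasing $\mu$, and select $v$ if $N(v,\delta(v)/10)$ is disjoint from the corresponding balls of all machines selected so far. Let $X$ be the selected set. By Lemma 7(c),

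$$\sum_{x\in X}\delta(x)\sqrt{\mu(x)}\lesssim\nu.\tag{9}$$

Every $v$ has some $\pi(v)\in X$ whose ball meets that of $v$, with $\mu(\pi(v))\ge\mu(v)$. Since $\delta$ is 1-Lipschitz, $D(v,\pi(v))\le\frac29\delta(v)$. In particular, $\pi(v)$ lies in the piece of $v$.

**Gluing the dual certificates.** By duality of the nuclear and spectral norms, each piece has vectors $\mathbf u_i$, $i\in P^\circ$, such that

$$\sum_{i\in P^\circ}\langle\mathbf u_i,\mathbf h\rangle^2\le\|\mathbf h\|^2\quad\text{for all }\mathbf h,\tag{10}$$

and such that the functions $\phi_i(v)=\langle\mathbf u_i,\mathbf w_v-\mathbf w_{o(P)}\rangle$ satisfy

$$\sum_{i\in P^\circ}\phi_i(i)=\big\|[\mathbf w_i-\mathbf w_{o(P)}]_{i\in P^\circ}\big\|_*.$$

For good $i$, let $\psi_i(v)=(1-100D(i,v)/\delta(i))_+$. Its support $U_i$ lies in the piece of $i$. Define

$$b_i=\max_{v\in U_i}|\phi_i(\pi(v))|,\qquad f_i(v)=\psi_i(v)\,\big(|\phi_i(v)|-b_i\big)_+ ,$$

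and let $f_i=0$ for all other $i$. For $v\in U_i$, the choice of $b_i$ gives

$$\big(|\phi_i(v)|-b_i\big)_+\le|\langle\mathbf u_i,\mathbf w_v-\mathbf w_{\pi(v)}\rangle|.\tag{11}$$

By (10), $\|\mathbf f(v)\|\le\frac29\delta(v)\le B$. For $v,v'$ in different pieces, this already implies $\|\mathbf f(v)-\mathbf f(v')\|\le D(v,v')$.

Now let $v,v'$ lie in the same piece. If $v\in U_i$, then $\delta(v)\le1.01\delta(i)$, and by (11)

$$|f_i(v)-f_i(v')|\le\frac{101D(v,v')}{\delta(v)}\,|\langle\mathbf u_i,\mathbf w_v-\mathbf w_{\pi(v)}\rangle|+|\langle\mathbf u_i,\mathbf w_v-\mathbf w_{v'}\rangle|.$$

By (10), these coordinates of $\mathbf f(v)-\mathbf f(v')$ have Euclidean norm at most $24D(v,v')$. The same holds for the coordinates with $v'\in U_i$, and the remaining coordinates vanish. So $\mathbf f$ is 48-Lipschitz. Since $f_i(i)\ge\phi_i(i)-b_i$, Lemma 7(a) yields

$$\sum_{i\text{ good}}\phi_i(i)\le96\nu+\sum_{i\text{ good}}b_i .$$

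**Bounding the thresholds.** Write $b_i=|\phi_i(x(i))|$, where $x(i)=\pi(v)$ for some $v\in U_i$. We have $\delta(v)\ge0.99\delta(i)$, and so $N(i,\delta(i)/100)\subseteq N(v,\delta(v)/20)$. Consequently

$$\delta(x(i))\ge\delta(i)/2,\qquad\mu(x(i))\ge|N(i,\delta(i)/100)|.\tag{12}$$

For $x\in X\cap P$, let $n_x$ be the number of $i$ with $x(i)=x$. All such $i$ belong to $P^\circ$. By (10) and Cauchy–Schwarz,

$$\sum_{i:\,x(i)=x}b_i\le22R_P\sqrt{n_x}\lesssim\delta(x)\sqrt{\mu(x)}+\frac{n_xR_P^2}{\delta(x)\sqrt{\mu(x)}}.$$

Sum over $x$. The first terms total $\mathcal O(\nu)$ by (9). By (12) and Lemma 8(c), the second terms total $\mathcal O(\sum_ip(i))$, which is $\mathcal O(\nu)$ by (6). □

### B.5 Merging the pieces

**Lemma 10.** *The good machines can be split into groups that satisfy the size and distance conditions of a $k$-partition, with $\sum_G\|\mathbf W_G\|_*\lesssim\nu+mB/\sqrt k$.*

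*Proof.* **A forest of nets.** Set $Y_{J+1}=\emptyset$. For $l=J,\dots,0$, enlarge $Y_{l+1}$ to $Y_l$ as follows. Scan the machines with $\sigma_l(v)<B$ in order of increasing $\sigma_l$, and add $v$ if its distance to the current set exceeds $20\sigma_l(v)$. Afterwards, every scanned $v$ is within $20\sigma_l(v)$ of $Y_l$.

For $y\in Y_l\setminus Y_{l+1}$, write

$$l_y=l,\qquad t_y=\sigma_l(y),\qquad\omega(y)=t_y\,q^{-l/2}.$$

At any one level the balls $N(y,t_y)$ are disjoint, and by (4) each has at least $q^l$ members. In particular, $|Y_J|\le m/q^J$.

If $l<J$ and $\sigma_{l+1}(y)<B$, give $y$ a parent $y^+\in Y_{l+1}$ within distance $20\sigma_{l+1}(y)$, and put $\mathbf h_y=\mathbf w_y-\mathbf w_{y^+}$. Otherwise $y$ is a root, and we put $\mathbf h_y=\mathbf w_y$. By (5), $\|\mathbf h_y\|\lesssim t_y$ whenever $l_y<J$. When $l_y=J$ we have $\|\mathbf h_y\|\le B$.

The quantity $\sigma_j(v)q^{-j/2}$ decreases in $j$, so

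$$\omega(y^+)\le\sigma_{l+1}(y^+)\,q^{-(l+1)/2}\le21000\,t_y\,q^{-(l+1)/2}\le\omega(y)/2.\tag{13}$$

**The weight of the forest.** We claim that

$$\sum_{y\in Y_0}t_y\,q^{l_y/2}\lesssim\nu.\tag{14}$$

First consider the nodes with $t_y\le2s(y)$. Let $y,y'$ be two of them at finite distance $D$, with $y$ added later. Then $t_y<D/20$ and

$$t_{y'}\le2s(y')\le2t_y+D/4<0.35D.$$

Hence the balls $N(y,2t_y)$ of these nodes are disjoint across all levels, and Lemma 7(c) bounds their contribution.

Next suppose $t_y>2s(y)$. Let $l=l_y$ and $v\in N(y,t_y)$. If $\sigma_l(v)<t_y$, then $v$ was scanned before $y$, which forces $20t_y<t_y+20\sigma_l(v)$. So in all cases $\sigma_l(v)\ge0.95t_y$. On the other hand, $s(v)\le s(y)+t_y/8<0.625t_y$. It follows that $r_l(v)>s(v)$, and thus $l>j_0(v)$. By (7),

$$t_yq^{l/2}\le\sum_{v\in N(y,t_y)}t_yq^{-l/2}\le2\sum_{v\in N(y,t_y)}2^{-(l-j_0(v))}p(v).$$

Each $v$ lies in at most one such ball per level, so (6) completes the proof of (14).

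**Anchors.** Let $P$ have center $x$ and level $j$. Since $\sigma_j(x)\le R_P<B$, we can choose $o(P)\in Y_j$ within $20R_P$ of $x$. This anchor satisfies the condition of Lemma 9. For every $i\in P$, Lemma 8(a) and (7) give

$$\omega(o(P))\le\sigma_j(o(P))\,q^{-j/2}\le21R_P\,q^{-j/2}\le21\sigma_{j+1}(i)\,q^{-j/2}\lesssim p(i).\tag{15}$$

**Groups.** Attach each nonempty $P^\circ$ to its anchor. In each tree, list these sets in depth-first order, so that those attached within any subtree are consecutive. Cut the list into groups, closing a group as soon as it has at least $q^J$ machines or the list ends. Every group has fewer than $2q^J\le k$ members.

The members of a group share a root, and each is within distance $2.2B+20BJ$ of it. Every edge has length at least $\zeta$, so the distance condition holds.

Let $n_y$ be the number of good machines attached within the subtree of $y$, and let $n_{y,G}$ count those in group $G$. At most $2+n_y/q^J$ groups have $n_{y,G}>0$. Therefore

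$$\sum_G\sqrt{n_{y,G}}\le\sqrt{2n_y}+n_yq^{-J/2}\le q^{l_y/2}+2n_yq^{-l_y/2}.$$

The vector $\mathbf w_{o(P)}$ is the sum of the $\mathbf h_y$ along the path from $o(P)$ to its root. Each $y$ thus contributes to $\mathbf W_G$ a rank-one matrix of nuclear norm $\|\mathbf h_y\|\sqrt{n_{y,G}}$. By the triangle inequality and Lemma 9,

$$\sum_G\|\mathbf W_G\|_*\le\mathcal O(\nu)+\sum_y\|\mathbf h_y\|\big(q^{l_y/2}+2n_yq^{-l_y/2}\big).$$

The nodes with $l_y<J$ contribute $\mathcal O\big(\sum_yt_yq^{l_y/2}+\sum_yn_y\omega(y)\big)$. The first sum is $\mathcal O(\nu)$ by (14). By (13), (15) and (6), the second is at most

$$2\sum_P|P^\circ|\,\omega(o(P))\lesssim\sum_ip(i)\lesssim\nu.$$

The nodes of level $J$ are roots, and together they contribute at most $3mBq^{-J/2}\lesssim mB/\sqrt k$. □

### B.6 Covering all the machines

*Proof of Theorem 2.* Repeat the construction of Lemmas 8 and 10 independently until every machine has been good at least once. Let $Z_t$ be the set of machines that were not good in any repetition before the $t$-th. From repetition $t$, keep the nonempty sets $G\cap Z_t$. Together they form a $k$-partition.

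The set $Z_t$ is independent of the groups of repetition $t$, and contains each machine with probability at most $2^{1-t}$. The function $\mathbf X\mapsto\operatorname{tr}\mathbf X^{1/2}$ is concave and monotone on positive semidefinite matrices. So, conditionally on the groups of repetition $t$,

$$\mathbb E\|\mathbf W_{G\cap Z_t}\|_*=\mathbb E\operatorname{tr}\Big(\sum_{i\in G\cap Z_t}\mathbf w_i\mathbf w_i^\top\Big)^{1/2}\le2^{(1-t)/2}\|\mathbf W_G\|_*.$$

Sum over $G$ using Lemma 10, and then over $t$.

Each repetition needs only shortest paths, sorting and greedy selection. The expected number of repetitions is $\mathcal O(\log(2m))$. □

## C Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Since $\mathbf K^t\in\mathcal K$, the matrix $(\mathbf K^t)^{1/2}$ belongs to $\Omega$, and its columns indexed by $G$ have nuclear norm $\operatorname{tr}(\mathbf K^t_{GG})^{1/2}$. Diagonalizing each block gives

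$$\langle\mathbf Q^t,\mathbf K^t\rangle+\operatorname{tr}(\mathbf Q^t)^{-1}\le2\sum_{G\in\mathcal P^t}\operatorname{tr}(\mathbf K^t_{GG})^{1/2}+\frac{mB}{\sqrt k}.$$

By Theorem 2, the right-hand side has expectation $\mathcal O(\nu+mB/\sqrt k)$.

Let $\mathbf K^*=\mathbf W^{*\top}\mathbf W^*\in\mathcal K$. We have $\|\mathbf K^*\|_F\le mB^2$ and $\|\mathbf Q^t\|_F^2\le mk/B^2$. Projection is non-expansive, so expanding $\|\mathbf K^t+\alpha\mathbf Q^t-\mathbf K^*\|_F^2$ and telescoping gives

$$\frac1T\sum_{t=1}^T\langle\mathbf Q^t,\mathbf K^*-\mathbf K^t\rangle\le\frac{m^2B^4}{2\alpha T}+\frac{\alpha mk}{2B^2}=\frac{mB}{\sqrt k}.$$

Thus the output satisfies $\mathbb E\big[\|\mathbf W^*\|_{\mathbf Q}^2+\operatorname{tr}\mathbf Q^{-1}\big]\lesssim\nu+mB/\sqrt k$. It is independent of the samples, so Lemma 1 and (1) finish the proof. □

*Proof of Corollary 4.* Since $0\preceq\mathbf K^t_{GG}\preceq kB^2\mathbf I$, the eigenvalues of $\mathbf Q$ lie between $1/(B\sqrt{2k})$ and $\sqrt k/B$. The regularizer in (2) is therefore $\mu$-strongly convex and $2k\mu$-smooth, with $\mu=\sqrt2L/(B\sqrt{nk})$.

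Let $\Phi$ be the objective of a group $G$. Run the accelerated proximal gradient method from zero, taking gradient steps on the regularizer and prox steps on the losses. By Schmidt et al. (2011, Proposition 4, with exact steps), after $t$ rounds

$$\Phi(\mathbf W_G^t)-\min\Phi\le2e^{-t/\sqrt{2k}}\big(\Phi(\mathbf 0)-\min\Phi\big).$$

The initial gap satisfies

$$\Phi(\mathbf 0)-\min\Phi\le L\sqrt k\,\|\widehat{\mathbf W}_G\|_F-\frac\mu2\|\widehat{\mathbf W}_G\|_F^2\le\frac{L^2k}{2\mu}.$$

Strong convexity now gives $\|\mathbf W^t_G-\widehat{\mathbf W}_G\|_F^2\le nk^2B^2e^{-t/\sqrt{2k}}$. For $t\ge\sqrt{2k}\log(n^2k^3)$, every predictor is within $B/\sqrt{nk}$ of its exact value. This adds at most $LB/\sqrt{nk}$ to the excess error. □

## D Proofs of the lower bounds

It suffices to take $d=1$. Let $\ell(w,z)=L|w-z|$. For a sign $\chi\in\{\pm1\}$, let $\mathcal D_\chi$ be the distribution on $\{\pm B\}$ that gives $\chi B$ probability $(1+\vartheta)/2$. Its population loss is minimized over $\mathbb R$ at $\chi B$. We say that $w$ *errs* if $\chi w\le0$, in which case its excess error is at least $\vartheta LB$.

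Suppose $\chi$ is uniform, $N$ samples are observed, and $\vartheta=1/(4\sqrt N)$. The KL divergence between the two laws of the sample is at most $4N\vartheta^2=1/4$. By Pinsker's inequality their total variation distance is less than $1/2$, so every estimator errs with probability at least $1/4$.

*Proof of Proposition 5.* Give all machines the same distribution $\mathcal D_\chi$, with $N=kn$. The optimal predictors are equal, so they belong to $\Omega$ for every graph. However the machines are chosen, each predictor is computed from at most $kn$ independent samples of $\mathcal D_\chi$. Its expected excess error, averaged over $\chi$, is at least $\vartheta LB/4$. □

*Proof of Proposition 6.* We use an almost $(k+1)$-wise independent family of sign vectors (cf. Naor and Naor, 1993). Draw $r=\lceil2^{k+4}(k+1)\log(2m)\rceil$ uniform vectors in $\{\pm1\}^m$. By the Chernoff bound, a given pattern on a given set of $k+1$ coordinates has frequency below $2^{-k-2}$ with probability at most $\exp(-r2^{-k-4})$. There are fewer than $(2m)^{k+1}$ choices of set and pattern, so we can fix a family in which this never happens.

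Replace $\mathbf L$ by a large multiple of the projection onto the orthogonal complement of these vectors. Then $\operatorname{tr}\mathbf M^{-1}\le r+1$, which gives the bound on $g$.

Draw $\boldsymbol\chi$ uniformly from the family, and give machine $i$ the distribution $\mathcal D_{\chi_i}$, with $N=n$. The optimal predictor matrix $B\boldsymbol\chi^\top$ belongs to $\Omega$.

Fix $i$ and a set $I$ of at most $k$ machines. Given $\boldsymbol\chi$, the probability that predictor $i$ reads exactly $I$ and errs depends only on the signs in $I\cup\{i\}$. Its average over our family is therefore at least half its average over all of $\{\pm1\}^m$.

Under the uniform law on $\{\pm1\}^m$, the other machines' samples are independent of $\chi_i$ and of the samples of machine $i$, so predictor $i$ errs with probability at least $1/4$. Summing over $I$, it errs with probability at least $1/8$ under our family. The expected excess error is thus at least $\vartheta LB/8$. □
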